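\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\di}{\operatorname{dist}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\rge}{\operatorname{rge}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{The Least Singular Value Function\\ under Generic Linear Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least singular value (LSV) function of a set-valued mapping vanishes exactly where metric regularity fails, and its linear growth near such a point characterizes metric 2-regularity and Gfrerer regularity. We ask how fast this function vanishes at singularities that survive linear perturbations. Let $S:\R^n\rightrightarrows\R^m$ be any closed-graph mapping that is semialgebraic or, more generally, definable in an o-minimal structure. For almost every matrix $A$, we obtain three results that cover \emph{all} points of the graph of $S+A$. The LSV function locally dominates a multiple of the distance to its zero set, so that Gfrerer regularity can fail only along a cone of dimension at most $m-1$. The right-hand sides whose singular solutions have total vanishing order at least $k$ form a set of codimension at least $k$. Finally, openness around a point is equivalent to H\"older metric regularity with exponent $1/2$. These dimensions and exponents are sharp and do not depend on $n$ or on the degrees of the data.
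\end{abstract}

\section{Introduction}

Much of the stability theory for inclusions $y\in S(u)$ rests on \emph{metric regularity}, which is characterized by the nonsingularity of the coderivative \cite{Mo93,RW}. At singular points one can turn to second-order substitutes, such as the \emph{2-regularity} of Avakov and Tret'yakov and Gfrerer's \emph{metric pseudo-regularity} \cite{Gf}. Jelitte and Mordukhovich \cite{JM} treat these notions by means of one scalar function on the graph of $S$, the \emph{least singular value (LSV) function} of the coderivative. Metric regularity means that this function is positive. Its second-order substitutes mean that it leaves the value zero at a linear rate.

The LSV function can, of course, vanish faster than linearly, and for semialgebraic mappings no bound on the order is possible without a bound on the degrees. It is thus natural to ask whether the second order has any privileged role. \emph{How fast does the LSV function vanish at singularities that cannot be perturbed away?} We answer this question for the perturbations $S_A(u):=S(u)+Au$ with $A\in\R^{m\times n}$, where $S:\R^n\rightrightarrows\R^m$ is an arbitrary definable mapping with closed graph. Singular points may exist for every $A$, but for almost every $A$ the following holds.
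\begin{itemize}
\item The LSV function grows at least linearly with the distance to the singular set. Hence $S_A$ is Gfrerer regular at every singular point in all directions that are not tangent to this set, whose dimension is at most $m-1$ (Theorem~\ref{t1}).
\item For \emph{every} $y$, the vanishing orders of the LSV function at the solutions to $y\in S_A(u)$ add up to at most $m$. They add up to $k$ or more only on a set of $y$ of codimension at least $k$ (Theorem~\ref{t2}).
\item If $S_A$ is open around a point, then it is H\"older metrically regular there with exponent $1/2$ (Theorem~\ref{t3}).
\end{itemize}
So the second order generically suffices for regularity, while subregularity may require the order $m+1$ and never more.

Let us relate these results to earlier work. Ioffe's Sard theorem \cite{Io} says that the critical values of a definable mapping have codimension at least one. This is the case $k=1$ of Theorem~\ref{t2}, and it needs no perturbation. That theorem and the genericity results of Drusvyatskiy, Ioffe, and Lewis \cite{DIL} concern almost all right-hand sides and leave the critical ones aside. For all right-hand sides, Lee and Pham \cite{LP} proved that closed-graph semialgebraic mappings are H\"older subregular, and that openness is equivalent to H\"older metric regularity, with unspecified exponents. Explicit exponents for polynomial systems, such as those in \cite{LMP}, deteriorate with the degree and the number of variables.

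For \emph{smooth} mappings, generic linear perturbations are described by Mather's theorem on generic projections \cite{Ma} and its extension by Ichiki \cite{Ic}. Counts of points and multiplicities similar to that in Theorem~\ref{t2} are known for generic projections of smooth varieties \cite{Ma,Ran,BE,GP}. We borrow from this literature the idea of differentiating a persistent degeneracy with respect to the projection. Its results rely on jets or on smoothness of the variety, whereas our graphs may have corners, cusps, and pieces of different dimensions. The first-order data contained in the LSV function turn out to be enough. We are not aware of a counterpart of Theorem~\ref{t3} in that literature.

Section~\ref{s2} collects definitions and tools. Sections~\ref{s3}, \ref{s4}, and \ref{s5} contain the three theorems, each followed by an example showing its sharpness. Section~\ref{s6} applies them to constraint and variational systems, and Section~\ref{s7} lists some open questions.

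\section{Basic Definitions and Preliminaries}\label{s2}

All norms are Euclidean, $\B$ is the closed unit ball, and $\di[x,\varnothing]=\infty$. We write $T_X$ and $N_X$ for the contingent cone and the limiting normal cone to a set $X$, and $DS$ and $D^*S$ for the graphical derivative and the coderivative of $S$; see \cite{RW}. The subderivative of a function $\varphi$ is $d\varphi(x)(\omega):=\liminf_{t\searrow0,\,\omega'\to\omega}(\varphi(x+t\omega')-\varphi(x))/t$.

\begin{definition}[\cite{JM}]
The \emph{LSV function} of a closed-graph mapping $S:\R^n\rightrightarrows\R^m$ is
\[
\Reg(u,y;S):=\inf_{\|z\|=1}\di\big[0,D^*S(u|y)(z)\big]\quad\text{for }(u,y)\in\gph S,
\]
extended by $\infty$ outside the graph. Its zero set $\Sigma(S)$ is the \emph{singular set} of $S$.
\end{definition}

This function is lower semicontinuous. By the Mordukhovich criterion, $\Sigma(S)$ consists of the points of the graph around which $S$ is not metrically regular.

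Let $(\bar u,\bar y)\in\Sigma(S)$ and $w\ne0$. The mapping $S$ is \emph{Gfrerer regular} around $(\bar u,\bar y)$ relative to $(w,\eta)$ if there are $c,\delta>0$ such that
\[
\|u-\bar u\|\di[u,S^{-1}(y)]\le c\di[y,S(u)]
\]
for all $(u,y)\in(\bar u,\bar y)+\big(\delta\B\cap\operatorname{cone}((w,\eta)+\delta\B)\big)$ with $\di[y,S(u)]\le\delta\|u-\bar u\|^2$. If $DS(\bar u|\bar y)(w)$ is nonempty and bounded, \emph{metric 2-regularity} relative to $w$ asks for metric regularity with constant $c/\|u-\bar u\|$ at the nearby points of the graph in the direction $w$. We use both notions only through the criteria of \cite[Sections~5 and~6]{JM}, which state that they are equivalent, respectively, to
\begin{equation}\label{crit}
d\Reg(\bar u,\bar y;S)(w,\eta)>0\qquad\text{and}\qquad\inf_{\eta\in DS(\bar u|\bar y)(w)}d\Reg(\bar u,\bar y;S)(w,\eta)>0.
\end{equation}

Fix an o-minimal expansion of the real field. The reader may take ``definable'' to mean ``semialgebraic''. We use the following standard facts \cite{DM}: definable choice, the monotonicity theorem, uniform finiteness, $C^2$ cell decomposition, the formula for dimensions of fibers, and the inequality $\dim(\cl X\setminus X)<\dim X$ for $X\neq\varnothing$. Sets of negative dimension are empty. A property holds for \emph{generic} $p$ if it holds outside a set of measure zero. For a definable property, the exceptional set then has lower dimension, and a definable property that is not generic fails on a nonempty open set. We also need two published results.
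\begin{enumerate}
\item[\bf(S)] If $\Phi:\R^N\rightrightarrows\R^d$ is definable with closed graph, then for generic $p\in\R^d$ it is metrically regular around $(x,p)$ for all $x\in\Phi^{-1}(p)$; see \cite[Theorem~1]{Io}.
\item[\bf(W)] A closed definable set $G$ has a finite partition into definable $C^1$ manifolds (strata) such that $N_G(q)\perp T_X(q)$ for each stratum $X$ and each $q\in X$. Any Whitney (a) stratification has this property; see \cite{BDLS}.
\end{enumerate}

The next lemma gathers known consequences of o-minimality. The argument for (c) follows \cite[Propositions~5 and~6]{Io}.

\begin{lemma}\label{l1}
The following assertions hold.
\begin{enumerate}
\item[\bf(a)] If $X\subset\R^d\times\R^N$ is definable, then its fibers satisfy $(\cl X)_p=\cl(X_p)$ for generic $p\in\R^d$.
\item[\bf(b)] If $X$ is definable and $q\in X$, then $\dim T_X(q)\le\dim X$.
\item[\bf(c)] Let $P\subset\R^d$ be open and definable, let $h:P\times(0,1)\to\R^N$ be definable, and fix a finite definable partition of $\R^N$. For generic $p\in P$ and all sufficiently small $\varepsilon>0$, there is a neighborhood of $(p,\varepsilon)$ on which $h$ is $C^2$ and takes values in one member of the partition. If $h$ is bounded, then also $\limsup_{\varepsilon\searrow0}\|\partial_ph(p,\varepsilon)\|<\infty$ for generic $p$.
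\end{enumerate}
\end{lemma}
\begin{proof}
If $x\in(\cl X)_p\setminus\cl(X_p)$, then some open ball $V\ni x$ with rational center and radius misses $X_p$. Thus $p\in\cl D_V\setminus D_V$, where $D_V:=\{p'\mid X_{p'}\cap V\ne\varnothing\}$. These countably many sets have measure zero, which proves (a).

For (b), note that $T_X(q)\times\{0\}\subset\cl Y\setminus Y$, where the set $Y:=\{(\omega,t)\mid t>0,\ q+t\omega\in X\}$ has dimension $\dim X+1$.

In (c), the points $(p,\varepsilon)$ without such a neighborhood form a set of dimension at most $d$, whose generic fiber over $p$ is finite. Now let $h$ be bounded, and take a cube $P'\subset P$. On the segments in $P'$ parallel to the $j$th axis, a component $h_i(\cdot,\varepsilon)$ has a uniformly bounded number of intervals of monotonicity. Hence $\int_{P'}|\partial h_i/\partial p_j|\,dp$ is bounded uniformly in $\varepsilon$. For generic $p$, the integrand has a limit in $[0,\infty]$ as $\varepsilon\searrow0$ by the monotonicity theorem. By Fatou's lemma, this limit is finite almost everywhere.
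\end{proof}

In Sections~\ref{s3}--\ref{s5}, the mapping $S:\R^n\rightrightarrows\R^m$ is definable and its graph $G$ is closed. For $q=(u,y)\in\R^n\times\R^m$, put $\pi_Aq:=y+Au$. The linear isomorphism $q\mapsto(u,\pi_Aq)$ maps $G$ onto $\gph S_A$. With the closed definable set
\[
\Lambda:=\{(q,v,z)\mid q\in G,\ (v,-z)\in N_G(q),\ \|z\|=1\},
\]
the coderivative sum rule gives
\begin{equation}\label{rho}
\Reg(u,\pi_Aq;S_A)=\varrho(q,A):=\inf\{\|A^\top z+v\|\mid(q,v,z)\in\Lambda\}.
\end{equation}
The infimum is attained when it is finite, and the zero set of $\varrho$ is closed.

\section{Generic Metric 2-Regularity}\label{s3}

In this section the perturbations may be structured. A linear subspace $\LL\subset\R^{m\times n}$ is \emph{transitive} if $\{B^\top z\mid B\in\LL\}=\R^n$ for all $z\ne0$. Examples are the spaces of all matrices, of symmetric matrices when $m=n$, and of Hankel matrices.

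The radius theorem of Dontchev, Lewis, and Rockafellar \cite{DLR} identifies the LSV function with a distance to singularity in the space of \emph{perturbations}, in the spirit of \cite{De}. Applying (S) in that space converts it into a distance in the \emph{graph}.

\begin{theorem}\label{t1}
Let $\LL$ be transitive. For generic $A\in\LL$, the set $\Sigma:=\Sigma(S_A)$ has the following properties.
\begin{enumerate}
\item[\bf(a)] $\dim\Sigma\le m-1$.
\item[\bf(b)] For every $(\bar u,\bar y)\in\Sigma$ there is $c>0$ such that
\[
\Reg(u,y;S_A)\ge c\di[(u,y),\Sigma]\quad\text{for all }(u,y)\text{ near }(\bar u,\bar y).
\]
\item[\bf(c)] For every $(\bar u,\bar y)\in\Sigma$, the zero set of $d\Reg(\bar u,\bar y;S_A)$ is the cone $T_\Sigma(\bar u,\bar y)$, which has dimension at most $m-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assertion (a) is the usual dimension count for polar varieties. The normal bundles of the strata in (W) have dimension $n+m$, so $\dim\Lambda\le n+m-1$. For each $(q,v,z)\in\Lambda$, the equation $A^\top z+v=0$ defines an affine subspace of codimension $n$ in $\LL$. The set of all solutions $(q,v,z,A)$ thus has dimension at most $\dim\LL+m-1$, and its generic fiber over $A$ has dimension at most $m-1$. By \eqref{rho}, this fiber maps onto $\Sigma$.

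To verify (b), consider the closed-graph definable mapping
\[
\Phi:\R^{n+m}\rightrightarrows\LL,\qquad\Phi(q):=\{A\in\LL\mid\varrho(q,A)=0\}.
\]
By transitivity and compactness of the unit sphere, there is $\kappa>0$ such that, for any unit $z$ and any $x\in\R^n$, some $B\in\LL$ satisfies $B^\top z=x$ and $\|B\|\le\kappa\|x\|$. Take $(v,z)$ attaining the infimum in \eqref{rho} and $x:=-(A^\top z+v)$. Then $A+B\in\Phi(q)$, and hence $\di[A,\Phi(q)]\le\kappa\varrho(q,A)$. By (S), for generic $A$ and each $\bar q\in\Phi^{-1}(A)$, there is $C$ such that
\[
\di[q,\Phi^{-1}(A)]\le C\di[A,\Phi(q)]\le C\kappa\varrho(q,A)\quad\text{for all }q\text{ near }\bar q.
\]
The isomorphism $q\mapsto(u,\pi_Aq)$ turns this into (b).

It follows from (b) that
\begin{equation}\label{sub}
d\Reg(\bar u,\bar y;S_A)(\omega)\ge c\di[\omega,T_\Sigma(\bar u,\bar y)]\quad\text{for all }\omega.
\end{equation}
The left-hand side vanishes on $T_\Sigma(\bar u,\bar y)$, since the LSV function vanishes on $\Sigma$. Together with (a) and Lemma~\ref{l1}(b), this gives (c).
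\end{proof}

\begin{corollary}\label{c1}
Let $A$ be as in Theorem~{\rm\ref{t1}}, let $(\bar u,\bar y)\in\Sigma$, and let $w\ne0$.
\begin{enumerate}
\item[\bf(a)] $S_A$ is Gfrerer regular around $(\bar u,\bar y)$ relative to $(w,\eta)$ if and only if $(w,\eta)\notin T_\Sigma(\bar u,\bar y)$.
\item[\bf(b)] If $DS_A(\bar u|\bar y)(w)$ is nonempty and bounded, then $S_A$ is metrically 2-regular around $(\bar u,\bar y)$ relative to $w$ if and only if $(w,\eta)\notin T_\Sigma(\bar u,\bar y)$ for all $\eta$.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine \eqref{crit}, \eqref{sub}, and Theorem~\ref{t1}(c). In (b), use that $DS_A(\bar u|\bar y)(w)$ is compact and that $T_\Sigma\subset T_{\gph S_A}$.
\end{proof}

For instance, if $F:\R^n\to\R^m$ is definable and locally Lipschitzian with $n\ge m$, then a generic $F+A$ is metrically 2-regular around each of its singular points relative to all $w$ in an open dense set. The following example shows that transitivity is also necessary for Theorem~\ref{t1} to hold for all $S$.

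\begin{example}
If $\LL$ is not transitive, there are unit vectors $z,w$ with $\la z,Bw\ra=0$ for all $B\in\LL$. Put $S(tw):=t^3z+z^\perp$ for $t\in\R$, and $S(u):=\varnothing$ outside $\R w$. Then $S_A=S$ for all $A\in\LL$, and $\Reg(tw,y;S)=3t^2$ on the graph. Thus $\Sigma=\{0\}\times z^\perp$, while $d\Reg(0,0;S)(w,0)=0$. Assertions (b) and (c) fail for every $A\in\LL$.
\end{example}

\section{Vanishing Orders and a Higher-Order Sard Theorem}\label{s4}

Theorem~\ref{t1} gives no growth in the directions tangent to $\Sigma$. For the solutions to $\bar y\in S_A(u)$, the relevant directions are those along which $y$ stays close to $\bar y$. We measure the growth there by an inequality of the type used by Kuo \cite{Kuo} for smooth germs.

\begin{definition}
The \emph{order} $\ord(\bar u,\bar y;S)$ of $(\bar u,\bar y)\in\gph S$ is the least integer $k\ge0$ for which there is $c>0$ with
\begin{equation}\label{ord}
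\Reg(u,y;S)+\|y-\bar y\|\ge c\|u-\bar u\|^k\quad\text{for all }(u,y)\text{ near }(\bar u,\bar y).
\end{equation}
Here $0^0:=1$, and the order is $\infty$ if there is no such $k$. For $k\ge1$, put
\[
Y_k(S):=\Big\{y\in\R^m\ \Big|\ \sum_{u\in S^{-1}(y)}\ord(u,y;S)\ge k\Big\}.
\]
\end{definition}

Order zero means metric regularity, so $Y_1(S)$ is the set of critical values. By \eqref{crit}, a singular point has order one exactly when Gfrerer regularity holds relative to all $(w,0)$ with $w\ne0$. We have $y\in Y_k(S)$ if and only if there are distinct $u^1,\dots,u^r\in S^{-1}(y)$ and positive integers $k_i$ with sum $k$ such that \eqref{ord} fails at $(u^i,y)$ for the exponent $k_i-1$ and every $c>0$. In particular, the family $Y_k(S_A)$ is definable.

\begin{theorem}\label{t2}
For generic $A\in\R^{m\times n}$, we have
\[
\dim Y_k(S_A)\le m-k\quad\text{for }k=1,\dots,m+1.
\]
In particular,
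\[
\sum_{u\in S_A^{-1}(y)}\ord(u,y;S_A)\le m\quad\text{for every }y\in\R^m.
\]
\end{theorem}

The proof rests on the next lemma. It says that, when the right-hand side moves with $A$, all nearly singular points close to the fiber nearly satisfy one system of bilinear equations.

\begin{lemma}\label{l2}
Let $P\subset\R^{m\times n}\times\R^j$ be open and definable, where $j\geq0$, and let $\theta:P\to\R^m$ be definable. For generic $p=(A,s)\in P$, the mapping $\theta$ is differentiable at $p$, and for each $R>0$ there is $C$ such that
\begin{equation}\label{key}
\big|\la z,Bu-\theta'(p)(B,\sigma)\ra\big|\le C\,e\,\|(B,\sigma)\|,\qquad e:=\|A^\top z+v\|+\|\pi_Aq-\theta(p)\|,
\end{equation}
for all $(B,\sigma)\in\R^{m\times n}\times\R^j$ and all $(q,v,z)\in\Lambda$ with $q=(u,y)\in R\B$.
\end{lemma}
\begin{proof}
It suffices to treat one integer $R$ at a time. If the claim is false, we can shrink $P$ so that $\theta$ is $C^1$ on $P$ and no constant $C$ works at any $p\in P$. Let $\lambda$ be the linear functional $(B,\sigma)\mapsto\la z,Bu-\theta'(p)(B,\sigma)\ra$. Let $\phi(p,\varepsilon)$ be the supremum of $\|\lambda\|$ over the triples in $\Lambda$ with $\|q\|\le R$ and $e\le\varepsilon$, where $\sup\varnothing:=0$. The function $\phi(p,\cdot)$ is bounded and nondecreasing, while $\phi(p,\varepsilon)/\varepsilon$ is unbounded. By the monotonicity theorem,
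\begin{equation}\label{blow}
\phi(p,\varepsilon)/\varepsilon\to\infty\quad\text{as }\varepsilon\searrow0,\quad\text{for every }p\in P.
\end{equation}
In particular, $\phi>0$. Choose definably, for $(p,\varepsilon)\in P\times(0,1)$, a triple $(q,v,z)(p,\varepsilon)$ with $\|q\|\le R$, $e\le\varepsilon$, and $\|\lambda\|\ge\phi(p,\varepsilon)/2$. Then
\begin{equation}\label{id}
\pi_Aq(p,\varepsilon)-\theta(p)=\varepsilon h(p,\varepsilon),\qquad\|h\|\le1.
\end{equation}

Apply Lemma~\ref{l1}(c) to the bounded mappings $q$ and $h$ and to the strata from (W). We get $p\in P$ and $K$ such that, for all small $\varepsilon$, both mappings are smooth near $(p,\varepsilon)$, their derivatives in $p$ at this point have norm at most $K$, and $q$ locally takes values in one stratum. Let a dot denote the derivative in a unit direction $(B,\sigma)$. The vector $\dot q=(\dot u,\dot y)$ is tangent to the stratum, so $\la v,\dot u\ra=\la z,\dot y\ra$. Hence $\la z,\pi_A\dot q\ra=\la A^\top z+v,\dot u\ra$. Differentiating \eqref{id} and multiplying by $z$ gives
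\[
\lambda(B,\sigma)=\varepsilon\la z,\dot h\ra-\la A^\top z+v,\dot u\ra.
\]
Therefore $\|\lambda\|\le2K\varepsilon$, which contradicts \eqref{blow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Fix $k$, put $j:=m-k+1$, and suppose that $\dim Y_k(S_A)\ge j$ for all $A$ in a nonempty open set.

\smallskip\noindent{\bf Step 1}. \emph{Choice of the right-hand side.} For each such $A$, the image of $Y_k(S_A)$ under one of the finitely many coordinate projections $\operatorname{pr}:\R^m\to\R^j$ has nonempty interior. Hence, for one projection, the definable set $\{(A,s)\mid s\in\operatorname{pr}Y_k(S_A)\}$ has positive measure and contains an open ball $P$. Choose definably $\theta(A,s)\in Y_k(S_A)$ with $\operatorname{pr}\theta(A,s)=s$. Fix $p=(A,s)$ as in Lemma~\ref{l2}, and put $\bar y:=\theta(p)$. Since $\partial_s\theta(p)$ has rank $j$, the subspace
\[
Z:=\big(\rge\partial_s\theta(p)\big)^\perp
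\]
has dimension $k-1$. Let $\Pi$ be the orthogonal projection onto $Z$.

\smallskip\noindent{\bf Step 2}. \emph{For each $\ell\in\R^n$, there is a monic polynomial $\chi$ of degree $k-1$ such that, on every bounded set of pairs $(u,y)$,}
\begin{equation}\label{poly}
|\chi(\la\ell,u\ra)|\le C\big(\Reg(u,y;S_A)+\|y-\bar y\|\big).
\end{equation}
Here and below, $C$ denotes constants that may depend on $p$, $\ell$, and the bounded set. Take $(q,v,z)\in\Lambda$ with $q$ in a bounded set, and put $\tau:=\la\ell,u\ra$. Define the $m\times m$ matrix $M$ by $Mb:=\partial_A\theta(p)(b\ell^\top)$. Using \eqref{key} first with $B=0$, and then with $B=b\ell^\top$ and $\sigma=0$, we obtain
\[
\|z-\Pi z\|\le Ce,\qquad\|\tau z-M^\top z\|\le Ce.
\]
For the operator $N:=\Pi M^\top|_Z$ on $Z$, this yields
\[
\|(\tau I-N)\Pi z\|=\|\Pi(\tau z-M^\top z)+\Pi M^\top(z-\Pi z)\|\le Ce.
\]
Let $\chi(t):=\det(tI-N)$, with $\chi:=1$ if $Z=\{0\}$. Multiplying by the adjugate of $\tau I-N$ gives $|\chi(\tau)|\,\|\Pi z\|\le Ce$. Since $\tau$ is bounded, also $|\chi(\tau)|\,\|z-\Pi z\|\le Ce$. Adding these and using $\|z\|=1$, we get $|\chi(\tau)|\le Ce$. Taking the infimum over $(v,z)$ and recalling \eqref{rho} proves \eqref{poly}.

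\smallskip\noindent{\bf Step 3}. \emph{Counting roots.} As $\bar y\in Y_k(S_A)$, there are distinct points $u^i\in S_A^{-1}(\bar y)$ and positive integers $k_i\le\ord(u^i,\bar y;S_A)$ with $\sum_ik_i=k$. All the points $(u^i,\bar y)$ are singular. If $k_i\ge2$, there is moreover a sequence $(u^{i\nu},y^{i\nu})\to(u^i,\bar y)$ with $u^{i\nu}\ne u^i$ and
\[
\Reg(u^{i\nu},y^{i\nu};S_A)+\|y^{i\nu}-\bar y\|=o\big(\|u^{i\nu}-u^i\|^{k_i-1}\big).
\]
We may assume that $(u^{i\nu}-u^i)/\|u^{i\nu}-u^i\|\to w^i$. Choose $\ell$ so that the numbers $\tau_i:=\la\ell,u^i\ra$ are distinct and all $\la\ell,w^i\ra$ are nonzero. By \eqref{poly}, each $\tau_i$ is a root of $\chi$. For $k_i\ge2$, the numbers $\tau_{i\nu}:=\la\ell,u^{i\nu}\ra$ eventually differ from $\tau_i$, converge to it, and satisfy $\chi(\tau_{i\nu})=o(|\tau_{i\nu}-\tau_i|^{k_i-1})$. Thus $\tau_i$ has multiplicity at least $k_i$. The monic polynomial $\chi$ of degree $k-1$ then has $k$ roots counted with multiplicity, which is impossible.
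\end{proof}

Bounds on the order give pseudo-subregularity in the sense of \cite{Gf}. The implication is of the type proved there, and we include the short argument.

\begin{corollary}\label{c2}
Let $A$ be as in Theorem~{\rm\ref{t2}}, let $(\bar u,\bar y)\in\gph S_A$, and put $k:=\ord(\bar u,\bar y;S_A)$. Then $k\le m$, and there is $C$ such that
\[
\di[u,S_A^{-1}(\bar y)]^{k+1}\le\|u-\bar u\|^k\di[u,S_A^{-1}(\bar y)]\le C\di[\bar y,S_A(u)]\quad\text{for all }u\text{ near }\bar u.
\]
Thus $S_A$ is H\"older subregular with exponent $1/(m+1)$ at every point of its graph, and with exponent $1/2$ whenever $\bar y$ lies outside a set of dimension at most $m-2$.
\end{corollary}
\begin{proof}
The first inequality is clear. Take $c$ from \eqref{ord}, and put $\gamma:=2^{-k}c/3$. Suppose that the second inequality fails with $C=1/\gamma$ at a point $u^0$ close to $\bar u$. With $t:=\|u^0-\bar u\|\le1$ and $d:=\di[u^0,S_A^{-1}(\bar y)]\le t$, there is $y^0\in S_A(u^0)$ such that $\|y^0-\bar y\|<\gamma t^kd$. Let $(u,y)$ minimize $\|y-\bar y\|+2\gamma t^k\|u-u^0\|$ over $\gph S_A$. Then $\|y-\bar y\|<\gamma t^{k+1}$ and $\|u-u^0\|<d/2$. Hence $(u,y)$ is close to $(\bar u,\bar y)$, $y\ne\bar y$, and $\|u-\bar u\|\ge t/2$. The Fermat rule and the subdifferential sum rule give $\Reg(u,y;S_A)\le2\gamma t^k$. Thus the left-hand side of \eqref{ord} is less than $3\gamma t^k=c(t/2)^k$, a contradiction.
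\end{proof}

In the next example, all these bounds are attained simultaneously and for every perturbation.

\begin{example}
Let $n=1$, and let $S^{-1}(y)$ be the set of real roots of $t^{m+1}+y_mt^{m-1}+\dots+y_2t+y_1$. For $A=a\in\R^m$, the graph of $S_A$ is the smooth hypersurface
\[
g_y(t):=t^{m+1}+\sum_{i=1}^m(y_i-a_it)t^{i-1}=0,
\]
on which $\Reg(t,y;S_A)=|g_y'(t)|/\|(1,t,\dots,t^{m-1})\|$. As $y$ varies, $g_y$ runs through all polynomials with leading terms $t^{m+1}-a_mt^m$. Let $1\le k\le m$. Those having a real root of multiplicity at least $k+1$ form a set of dimension $m-k$. If $\bar t$ is such a root of $g_{\bar y}$, then along $y(t):=\bar y-g_{\bar y}(t)(1,0,\dots,0)\in S_A(t)$ we have
\[
\Reg(t,y(t);S_A)=O(|t-\bar t|^k),\qquad\|y(t)-\bar y\|=O(|t-\bar t|^{k+1}).
\]
Hence $\ord(\bar t,\bar y;S_A)\ge k$, and so $\dim Y_k(S_A)\ge m-k$. The case $k=1$ shows that Theorem~\ref{t1}(a) is sharp. The case $k=m$ shows that the exponent $1/(m+1)$ cannot be increased.
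\end{example}

\section{Openness and H\"older Metric Regularity}\label{s5}

We call $S$ \emph{open at} $(u,y)\in\gph S$ if $S(U)$ is a neighborhood of $y$ for every neighborhood $U$ of $u$. It is \emph{open around} a point if it is open at all nearby points of its graph. This purely topological condition generically reduces the order $m+1$ in Corollary~\ref{c2} to $2$, and it makes the estimate uniform in the right-hand side.

\begin{theorem}\label{t3}
For generic $A\in\R^{m\times n}$ and every $(\bar u,\bar y)\in\gph S_A$, the following are equivalent.
\begin{enumerate}
\item[\bf(a)] $S_A$ is open around $(\bar u,\bar y)$.
\item[\bf(b)] There is $c>0$ such that
\[
\di[u,S_A^{-1}(y)]\le c\,\di[y,S_A(u)]^{1/2}\quad\text{for all }(u,y)\text{ near }(\bar u,\bar y).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Implication (b)$\Rightarrow$(a) is immediate. For the converse, let $\Delta_u$ denote the first component of $\Delta\in\R^n\times\R^m$. Given $\kappa\ge0$, we say that $q\in G$ is \emph{$\kappa$-supported for $A$} if there are a unit vector $z$ and numbers $C,r>0$ such that
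\begin{equation}\label{supp}
\la z,\pi_A\Delta\ra+C\|\pi_A\Delta\|^2+\kappa\|\Delta_u\|^2\ge0\quad\text{whenever }q+\Delta\in G,\ \|\Delta\|\le r.
\end{equation}
If $\kappa=0$, then $S_A$ is not open at $(u,\pi_Aq)$, because \eqref{supp} excludes $\pi_A\Delta=-tz$ for small $t>0$ and small $\Delta_u$. We show that the failure of (b) produces $\kappa$-supported points with $\kappa\to0$, and that a small change of $A$ makes such points $0$-supported. Consider the definable sets
\begin{align*}
\mathcal X&:=\{(A,q,\kappa)\mid\kappa>0,\ q\text{ is $\kappa$-supported for }A\},\\
\mathcal N&:=\{(A,q)\mid q=(u,y)\in G,\ S_A\text{ is not open at }(u,\pi_Aq)\}.
\end{align*}

\noindent{\bf Step 1}. \emph{If {\rm(a)} holds and {\rm(b)} fails at $(\bar u,\bar y)=(\bar u,\pi_A\bar q)$, then $(A,\bar q,0)\in\cl\mathcal X$.} There are points $(u^i,y^i)\to(\bar u,\bar y)$ such that the numbers $d_i:=\di[u^i,S_A^{-1}(y^i)]$ and $\delta_i:=\di[y^i,S_A(u^i)]$ satisfy $d_i^2>i\delta_i$. Openness gives $d_i\to0$, and hence $\delta_i\to0$. As $d_i>0$ and the graph is closed, $\delta_i>0$. Put $\kappa_i:=4\delta_i/d_i^2$, so that $\kappa_i\to0$. Let $(\hat u,\hat y)=(\hat u,\pi_A\hat q)$, where $\hat q\in G$, minimize
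\[
\|y-y^i\|+\kappa_i\|u-u^i\|^2
\]
over $\gph S_A$. The minimum is at most $\delta_i$. Thus $\|\hat u-u^i\|\le d_i/2$, the number $a:=\|\hat y-y^i\|$ lies in $(0,\delta_i]$, and $\hat q\to\bar q$ as $i\to\infty$.

Put $z:=(\hat y-y^i)/a$ and $v:=2\kappa_i(\hat u-u^i)$, and let $\Pi$ be the orthogonal projection onto $z^\perp$. For small $x\in\R^m$, we have $\|az+x\|\le a+\la z,x\ra+\|\Pi x\|^2/a$. Minimality therefore gives
\[
\la z,\pi_A\Delta\ra+\la v,\Delta_u\ra+\|\Pi\pi_A\Delta\|^2/a+\kappa_i\|\Delta_u\|^2\ge0
\]
for small $\Delta$ with $\hat q+\Delta\in G$. For $A':=A+zv^\top$, the first two terms add up to $\la z,\pi_{A'}\Delta\ra$, and $\Pi\pi_A=\Pi\pi_{A'}$. Hence $(A',\hat q,\kappa_i)\in\mathcal X$, and these triples converge to $(A,\bar q,0)$.

\smallskip\noindent{\bf Step 2}. \emph{A smooth family of supported points.} Suppose that the theorem is false. Then there are an open ball $P$ of matrices and a definable mapping $\bar q:P\to G$ such that, for each $A\in P$, (a) holds and (b) fails at the point corresponding to $\bar q(A)$. After shrinking $P$, the mapping $\bar q$ is bounded and the equality in Lemma~\ref{l1}(a) holds for $\mathcal X$ and $\mathcal N$ throughout $P$. It follows from (a) and Step~1 that
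\begin{equation}\label{contra}
(A,\bar q(A))\notin\cl\mathcal N,\qquad(\bar q(A),0)\in\cl(\mathcal X_A)\qquad\text{for all }A\in P.
\end{equation}
Thus we can choose definably, for $(A,\varepsilon)\in P\times(0,1)$, a point $q(A,\varepsilon)$ within distance $\varepsilon$ of $\bar q(A)$ that is $\varepsilon$-supported for $A$, together with data $z,C,r$ as in \eqref{supp}. By Lemma~\ref{l1}(c), we can fix $A\in P$ such that, for all small $\varepsilon$, these four mappings are $C^2$ near $(A,\varepsilon)$, while $\partial_Aq(A,\varepsilon)$ and $\partial_Az(A,\varepsilon)$ stay bounded as $\varepsilon\searrow0$.

Fix a small $\varepsilon$, and abbreviate $q:=q(A,\varepsilon)$ and $z:=z(A,\varepsilon)$. For small $w\in\R^n$, put
\[
A_w:=A+zw^\top,\qquad q_w:=q(A_w,\varepsilon),\qquad z_w:=z(A_w,\varepsilon),\qquad\nu_w:=(A_w^\top z_w,z_w).
\]
Let $Q=(Q_1,Q_2):\R^n\to\R^n\times\R^m$ and $V$ be the derivatives of $q_w$ and $\nu_w$ at $w=0$. Their norms are at most some $K$ independent of $\varepsilon$. If $\dot z$ is the derivative of $z_w$ at $0$ in a direction $\xi$, then $V\xi=(\xi+A^\top\dot z,\dot z)$. Consequently,
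\begin{equation}\label{one}
\la V\xi,(\xi,-A\xi)\ra=\|\xi\|^2\quad\text{for all }\xi\in\R^n.
\end{equation}
By \eqref{supp} and the continuity of the data $C$ and $r$, there is a constant $C$, depending on $\varepsilon$, such that
\begin{equation}\label{fam}
h(w,x):=\la\nu_w,x-q_w\ra+C\|\pi_{A_w}(x-q_w)\|^2+\varepsilon\|(x-q_w)_u\|^2\ge0
\end{equation}
for all small $w$ and all $x\in G$ near $q$.

\smallskip\noindent{\bf Step 3}. \emph{Second-order expansion.} For each small $w$, the function $w'\mapsto h(w,q_{w'})$ has a local minimum at $w'=w$. Hence $\nu_w$ is orthogonal to the range of $\partial_wq_w$. Evaluating and differentiating this relation at $w=0$ gives
\[
\la\nu_0,Qw\ra=0,\qquad\la\nu_0,q''[w,w]\ra=-\la Vw,Qw\ra,
\]
where $q''$ is the second derivative of $q_w$ at $0$. The Taylor expansion of \eqref{fam} is therefore
\begin{equation}\label{taylor}
h(w,q+\Delta)=\la\nu_0,\Delta\ra+H(w,\Delta)+o(\|w\|^2+\|\Delta\|^2)
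\end{equation}
with the quadratic form
\[
H(w,\Delta):=\la Vw,\Delta-Qw\ra+\tfrac12\la Vw,Qw\ra+C\|\pi_A(\Delta-Qw)\|^2+\varepsilon\|(\Delta-Qw)_u\|^2.
\]

\noindent{\bf Step 4}. \emph{Tilting the kernel.} Let $\varepsilon$ be so small that $4\varepsilon K<1$ and $2\varepsilon K^2<1$. Define
\[
\Delta^\xi:=(\xi,-A\xi)-2\varepsilon Q\xi,\qquad\tilde A:=(A+2\varepsilon Q_2)(I-2\varepsilon Q_1)^{-1}.
\]
Then $\ker\pi_{\tilde A}=\{\Delta^\xi\mid\xi\in\R^n\}$. For any $\Delta$, put $\xi(\Delta):=(I-2\varepsilon Q_1)^{-1}\Delta_u$, so that
\[
\Delta=\Delta^{\xi(\Delta)}+(0,\pi_{\tilde A}\Delta).
\]
Since $\nu_0=(A^\top z,z)$ is orthogonal to every $\Delta^\xi$, we get $\la\nu_0,\Delta\ra=\la z,\pi_{\tilde A}\Delta\ra$.

Consider the quadratic form $\tilde H(\Delta):=H(-2\varepsilon\xi(\Delta),\Delta)$. For $\Delta=\Delta^\xi$ and $w=-2\varepsilon\xi$, we have $\Delta-Qw=(\xi,-A\xi)\in\ker\pi_A$, so the term containing $C$ disappears. By \eqref{one},
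\[
\tilde H(\Delta^\xi)=-2\varepsilon\|\xi\|^2+2\varepsilon^2\la V\xi,Q\xi\ra+\varepsilon\|\xi\|^2\le-\varepsilon(1-2\varepsilon K^2)\|\xi\|^2.
\]
Thus $\tilde H$ is negative definite on $\ker\pi_{\tilde A}$. Hence there are $\tilde C,\tilde c>0$ such that $\tilde H(\Delta)\le\tilde C\|\pi_{\tilde A}\Delta\|^2-\tilde c\|\Delta\|^2$ for all $\Delta$. Inserting $w=-2\varepsilon\xi(\Delta)$ into \eqref{fam} and \eqref{taylor}, we arrive at
\[
\la z,\pi_{\tilde A}\Delta\ra+\tilde C\|\pi_{\tilde A}\Delta\|^2\ge0\quad\text{for all small }\Delta\text{ with }q+\Delta\in G.
\]
So $q$ is $0$-supported for $\tilde A$, and $(\tilde A,q)\in\mathcal N$. As $K$ does not depend on $\varepsilon$, we have $(\tilde A,q)\to(A,\bar q(A))$ for $\varepsilon\searrow0$. This contradicts \eqref{contra}.
\end{proof}

\begin{example}
For $S(u):=u_1^2-u_2^2$, each $S_A$ is a translate of $S$. It is open everywhere, and the best exponent at its saddle point is $1/2$. Thus (b) cannot be improved. For $S(u):=\operatorname{Re}(u_1+iu_2)^d$ with $d\ge3$, each $S_A$ is harmonic and nonconstant, hence open. The best exponent for $A=0$ at the origin is $1/d$. Thus exceptional matrices occur even when all perturbations are open.
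\end{example}

\section{Applications to Constraint and Variational Systems}\label{s6}

We now consider the two structured classes studied in \cite{JM}. The first consists of the mappings
\begin{equation}\label{cs}
S(u):=F(u)+C(u),
\end{equation}
where $F:\R^n\to\R^m$ is real analytic and $C$ is semialgebraic with closed graph. This covers polyhedral, second-order cone, and semidefinite constraints. The second consists of the mappings
\begin{equation}\label{vs}
S(u):=f(u)+\mathcal M(u)N_{C_0}(g(u)),
\end{equation}
where $f:\R^n\to\R^m$, $g:\R^n\to\R^l$, and $\mathcal M:\R^n\to\R^{m\times l}$ are real analytic, and $C_0\subset\R^l$ is closed and semialgebraic. For \eqref{vs}, we assume that $\ker\mathcal M(u)\cap N_{C_0}(g(u))=\{0\}$ whenever $g(u)\in C_0$. This keeps the multipliers locally bounded and so makes the graph closed.

\begin{corollary}
Let $S$ be given by \eqref{cs} or \eqref{vs}. For almost every $A\in\R^{m\times n}$ and all $\bar y\in\R^m$, the following assertions hold.
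\begin{enumerate}
\item[\bf(a)] At each singular solution to $\bar y\in S_A(u)$, the mapping $S_A$ is Gfrerer regular relative to all $(w,\eta)$ with $w\ne0$ outside a cone of dimension at most $m-1$.
\item[\bf(b)] Metric regularity fails at no more than $m$ solutions, and H\"older subregularity with exponent $1/(m+1)$ holds at all solutions.
\item[\bf(c)] If $S_A$ is open around $(\bar u,\bar y)$ for a solution $\bar u$, then it is H\"older metrically regular there with exponent $1/2$.
\end{enumerate}
If $m=n$, then {\rm(a)} also holds for almost every symmetric matrix $A$.
\end{corollary}
\begin{proof}
For each positive integer $R$, the restriction of $S$ to $R\B$ has closed graph and is definable in the o-minimal structure $\R_{\rm an}$; see \cite{DM}. Apply Theorems~\ref{t1}--\ref{t3} and Corollaries~\ref{c1} and \ref{c2} to these restrictions, and discard the countable union of the exceptional sets. The properties in question are local in $u$, and any finite set of solutions lies in the interior of some ball $R\B$.
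\end{proof}

When \eqref{vs} is the stationarity system for minimizing $\varphi(u)$ subject to $g(u)\in C_0$, a symmetric perturbation amounts to adding $\frac12\la Au,u\ra$ to the objective.

\section{Conclusions and Future Research}\label{s7}

After a generic linear perturbation, the LSV function of a definable mapping obeys growth estimates whose exponents depend only on the dimension of the range space. As a result, the second-order regularity notions characterized in \cite{JM} hold at every singular point outside a thin cone of directions, and openness carries a square-root estimate. The estimates hold in any o-minimal structure, including those with flat functions, where the unperturbed mapping may satisfy no H\"older estimate at all.

Several questions remain. Our proofs of Theorems~\ref{t2} and \ref{t3} use all rank-one perturbations, and we do not know which versions of these theorems hold for symmetric matrices. The constants we obtain depend on $A$ and on the reference point, and their size for random $A$ would matter for Newton-type methods. It would also be of interest to replace the analyticity in Section~\ref{s6} by finite smoothness.

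\begin{thebibliography}{99}\small
\bibitem{BE} Beheshti, R., Eisenbud, D.: Fibers of generic projections. Compos. Math. 146, 435--456 (2010)
\bibitem{BDLS} Bolte, J., Daniilidis, A., Lewis, A., Shiota, M.: Clarke subgradients of stratifiable functions. SIAM J. Optim. 18, 556--572 (2007)
\bibitem{De} Demmel, J.W.: On condition numbers and the distance to the nearest ill-posed problem. Numer. Math. 51, 251--289 (1987)
\bibitem{DLR} Dontchev, A.L., Lewis, A.S., Rockafellar, R.T.: The radius of metric regularity. Trans. Amer. Math. Soc. 355, 493--517 (2003)
\bibitem{DM} van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. 84, 497--540 (1996)
\bibitem{DIL} Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. 26, 513--534 (2016)
\bibitem{Gf} Gfrerer, H.: On metric pseudo-(sub)regularity of multifunctions and optimality conditions for degenerated mathematical programs. Set-Valued Var. Anal. 22, 79--115 (2014)
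\bibitem{GP} Gruson, L., Peskine, C.: On the smooth locus of aligned Hilbert schemes, the $k$-secant lemma and the general projection theorem. Duke Math. J. 162, 553--578 (2013)
\bibitem{Ic} Ichiki, S.: Generic linear perturbations. arXiv:1607.03220
\bibitem{Io} Ioffe, A.D.: A Sard theorem for tame set-valued mappings. J. Math. Anal. Appl. 335, 882--901 (2007); arXiv:math/0607697
\bibitem{JM} Jelitte, M., Mordukhovich, B.S.: The least singular value function in variational analysis. arXiv preprint (March 2025)
\bibitem{Kuo} Kuo, T.-C.: Characterizations of $v$-sufficiency of jets. Topology 11, 115--131 (1972)
\bibitem{LP} Lee, J.H., Ph\d{a}m, T.-S.: Openness, H\"older metric regularity, and H\"older continuity properties of semialgebraic set-valued maps. SIAM J. Optim. 32, 56--74 (2022)
\bibitem{LMP} Li, G., Mordukhovich, B.S., Ph\d{a}m, T.-S.: New fractional error bounds for polynomial systems with applications to H\"olderian stability in optimization and spectral theory of tensors. Math. Program. 153, 333--362 (2015)
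\bibitem{Ma} Mather, J.N.: Generic projections. Ann. of Math. 98, 226--245 (1973)
\bibitem{Mo93} Mordukhovich, B.S.: Complete characterization of openness, metric regularity, and Lipschitzian properties of multifunctions. Trans. Amer. Math. Soc. 340, 1--35 (1993)
\bibitem{Ran} Ran, Z.: The (dimension$+2$)-secant lemma. Invent. Math. 106, 65--71 (1991)
\bibitem{RW} Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
\end{thebibliography}
\end{document}
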